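\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\ws}{w^\star}
\newcommand{\hw}{\hat w}
\newcommand{\Linear}{\textsc{Linear}}
\newcommand{\Quadratic}{\textsc{Quadratic}}
\newcommand{\Exhaustive}{\textsc{Exhaustive}}
\newcommand{\Orient}{\textsc{Orient}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

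\title{The Price of Unknown Massart and Tsybakov Noise\\
in Efficient Active Learning of Sparse Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Li (2021) gave a polynomial-time active learner for $s$-sparse halfspaces that uses a near-optimal $\tilde O(s/(1-2\eta)^2)$ labels when it is told the Massart noise rate $\eta$. They asked whether efficient learners can adapt to unknown noise. We show that adaptation has a polynomial price. In the active statistical query model, a PAC learner that is not told $\eta$ has label cost
$\tilde\Omega\big(\min\{s/(1-2\eta)^4,\ s^2/(1-2\eta)^2\}\big)$,
even on Gaussian data with random classification noise, and we give an algorithm that matches this bound. Under Tsybakov noise with $\alpha>\frac12$, the exponent of $1/\epsilon$ in their bound exactly doubles for learners whose cost is linear in $s$. For $\alpha\le\frac12$, a cost linear in $s$ is impossible. If sparse phase retrieval is hard, then all polynomial-time stream-based learners pay a polynomial price. The price disappears when either attribute efficiency or computational efficiency is given up.
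\end{abstract}

\section{Introduction}

An active learner lowers the cost of training a classifier by choosing which examples get labeled. For halfspaces over well-behaved distributions, this can now be done in polynomial time under the two standard models of benign label noise. The number of labels can also be made proportional to the sparsity of the target instead of the dimension, a property called attribute efficiency.

To define the noise models, let $D$ be a distribution over $\RR^d\times\{-1,+1\}$ and put $g(x)=\EE[y\mid x]$. Suppose that $g(x)\inner{\ws}{x}\ge0$ for a unit vector $\ws$, so that the halfspace $\ws$ is Bayes-optimal.

\begin{definition}[Massart noise~\cite{MN06}]
For $\eta<\frac12$, $D$ has \emph{$\eta$-Massart noise} if $|g(x)|\ge\gamma$ almost surely, where $\gamma:=1-2\eta$.
\end{definition}

\begin{definition}[Tsybakov noise~\cite{Tsy04,ZL21}]
For $\alpha\in(0,1)$, put $\kappa:=\frac{1-\alpha}{\alpha}$. $D$ has \emph{$(A,\alpha)$-Tsybakov noise} if $\PP(|g(x)|\le 2a)\le Aa^{1/\kappa}$ for all $a\in[0,\frac12)$. It has \emph{$(B,\alpha)$-geometric Tsybakov noise} if $|g(x)|\ge\min\{1,2B|\inner{\ws}{x}|^\kappa\}$ almost surely.
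\end{definition}

For an $s$-sparse $\ws$, Zhang and Li~\cite{ZL21} reach excess error $\epsilon$ under these three conditions with, respectively,
\begin{equation}\label{eq:known}
\tilde O(s/\gamma^2),\qquad \tilde O(s\,\epsilon^{-p})\ \text{ for $\alpha>\tfrac12$},\qquad \tilde O(s\,\epsilon^{-2\kappa})
\end{equation}
labels. Here and below, $p:=\frac{2-2\alpha}{2\alpha-1}=\frac{2\kappa}{1-\kappa}$. The first bound improves the $\tilde O(s/\gamma^4)$ of Zhang, Shen and Awasthi~\cite{ZSA20} and is optimal up to logarithms.

Their algorithm takes the noise parameters as input and uses them to decide when to stop. These parameters are rarely known, and~\cite{ZL21} ends by asking for efficient learners that adapt to them. We consider two forms of this question:
\begin{enumerate}
\item Can an efficient learner that is not told $\eta$ still stop after $\tilde O(s/\gamma^2)$ labels?
\item Can an efficient learner that is not told $\alpha$ keep the two Tsybakov bounds in~\eqref{eq:known}?
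\end{enumerate}

\paragraph{Our results.} Both answers are negative in the active statistical query (SQ) model~\cite{BF13}, where a query of tolerance $\tau$ is charged $\tau^{-2}$ labels. We prove lower bounds in that model (Theorem~\ref{thm:sq}) and give a polynomial-time algorithm that matches them (Theorem~\ref{thm:upper}). For $d$ polynomially larger than the other parameters:
\begin{enumerate}
\item Under Massart noise, the cost of efficient adaptive learning is
$\tilde\Theta(\min\{s/\gamma^4,\ s^2/\gamma^2\})$.
So for $s\ge\gamma^{-2}$, the improvement from $\gamma^{-4}$ to $\gamma^{-2}$ cannot be had without knowledge of $\eta$.
\item Under either Tsybakov condition with $\alpha>\frac12$, the cost is $\tilde\Theta(s\,\epsilon^{-2p})$ once $s\ge\epsilon^{-2p}$. With $\alpha\le\frac12$ it is $\tilde\Omega(s^2)$, even for geometric noise, where knowing $\alpha$ gives a cost linear in $s$.
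\end{enumerate}
The price is not an artifact of statistical queries. Under the standard conjecture on sparse phase retrieval, no polynomial-time stream-based adaptive learner uses $\tilde O(s/\gamma^{q})$ labels for any $q<3$ (Theorem~\ref{thm:cond}).

The gap needs adaptivity, attribute efficiency and computational efficiency all at once. Our adaptive algorithm attains every bound in~\eqref{eq:known} in polynomial time when $s=d$, and for every $s$ when time is unlimited.

\paragraph{Techniques.} The lower bounds compare two distributions. In the first, the label agrees with $\sign(x_1)$ with advantage $\gamma$ everywhere. In the second, the optimal halfspace is tilted in a hidden sparse direction $v$. Its advantage is only $\gamma^2$, except on a strip of width $O(\gamma)$ next to the hyperplane $\inner vx=0$, where the advantage is constant. The strip brings the average advantage back to $\gamma$, but it adds only $O(\gamma^2)$ to the first moments. It changes the second moments by order $\gamma$, and seeing such a change in a sparse direction costs an efficient learner a factor $s^2$. A learner that stops on the first distribution must have ruled out the second, in one of these two ways. Our algorithm runs one stopping test for each way.

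\section{Related work}

\paragraph{Efficient active learning with known noise.} Besides~\cite{ZSA20,ZL21}, Li and Zhang~\cite{LZ24} extend the range of Tsybakov noise to $\alpha>\frac13$ for dense halfspaces. All these algorithms are given the noise parameters.

\paragraph{Adapting to unknown noise.} Computationally inefficient methods adapt at little cost~\cite{Kol10,Han11,ZC14}. Wang and Singh~\cite{WS16} adapt in the fixed-budget setting, where the learner never has to decide that it is finished. Our lower bounds concern that decision, which is part of the PAC guarantee in~\cite{ZL21}. The distinction between finding a good classifier and verifying it is due to Balcan, Hanneke and Vaughan~\cite{BHV10}. Balcan and Feldman~\cite{BF13} handle random classification noise of unknown rate, and leave open whether this is possible for active learners in general. We know of no earlier computational lower bound for adapting to label noise in active learning.

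\paragraph{Certificates and testing.} Our stopping tests combine the regret argument of~\cite{ZSA20,ZL21} with the reweighted-band certificates of Diakonikolas et al.~\cite{DKKTZ20}. Testable learning under Massart noise~\cite{GKSV25,DIKL26} asks for soundness under arbitrary labels. Our lower bounds hold under the promise that the noise is Massart.

\paragraph{Hardness of sparse problems.} Moment matching along a hidden direction comes from~\cite{DKS17}. It was applied to Massart halfspaces with $\eta=\frac12$ in~\cite{DKKTZ22}, whose construction is the closest to ours. For passive sparse single-index models, SQ bounds that trade first against second moments appear in~\cite{WYW19}; see also~\cite{CWLYW25}. Evidence that sparse phase retrieval needs a quadratic number of samples is given in~\cite{BB20,AV23,LBP25}.

\section{Preliminaries}

Let $h_w(x)=\sign\inner wx$, and let $\angle(u,v)$ be the angle between $u$ and $v$. We write $\varphi$ for the standard normal density and $Z$ for a standard normal variable. The excess error of a classifier $h$ equals $\EE[|g|\,\ind\{h\neq\sign g\}]$.

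\begin{definition}[Well-behaved and admissible distributions]
Following~\cite{DKKTZ20,ZL21}, the marginal $D_X$ is \emph{well-behaved} with constants $(L,R,U,\beta)$ if two conditions hold. First, each two-dimensional projection has a density that is at most $U$ everywhere and at least $L$ on the disk of radius $R$. Second, $\PP(|\inner wx|\ge a)\le e^{1-a/\beta}$ for all unit $w$ and $a>0$. We call $D$ \emph{admissible} if $D_X$ is well-behaved and $g(x)\inner{\ws}x\ge0$ almost surely for some $s$-sparse unit vector $\ws$.
\end{definition}

The letters $c,C$ denote positive constants that depend only on $(L,R,U,\beta)$. The notations $\tilde O,\tilde\Omega$ hide polylogarithmic factors, as well as dependence on $A,B,\alpha$.

The learner draws unlabeled examples from $D_X$ and may request \emph{one} label for each. It is \emph{stream-based} if it decides on each example before drawing the next, as the algorithms of~\cite{ZSA20,ZL21,LZ24} do.

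\begin{definition}[Noise-adaptive learner]
A learner is \emph{noise-adaptive} if its only inputs are $d,s,\epsilon,\delta$ and $(L,R,U,\beta)$, and the following holds for every admissible $D$ that satisfies one of the three noise conditions, with any parameters. With probability at least $1-\delta$, the learner halts and returns a classifier of excess error at most $\epsilon$.
\end{definition}

An \emph{active statistical query}~\cite{BF13} consists of a filter $\chi:\RR^d\to[0,1]$, a function $\phi:\RR^d\times\{-1,+1\}\to[-1,1]$ and a tolerance $\tau$. Its \emph{mass} is $\EE\chi$, which must be positive. Any number within $\tau$ of $\EE[\chi(x)\phi(x,y)]/\EE\chi$ is a valid answer. Answering by sampling takes about $\tau^{-2}$ labels, and as usual we take this as the label cost. We call an SQ learner \emph{$(\ell,\tau)$-limited on $D$} if, given exact answers, with probability at least $9/10$ it halts after at most $d^\ell$ queries, all of mass at least $d^{-\ell}$ and tolerance at least $\tau$.

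Our algorithm uses the following result as a black box. It is the attribute-efficient form of the main theorem of~\cite{ZL21}, which is stated there for excess error and proved through this distance bound.

\begin{fact}[\cite{ZL21}]\label{fact:zl}
Let $D$ be admissible and satisfy one of the three noise conditions with known parameters. Given $\varrho$ and $\delta$, a stream-based learner finds, with probability $1-\delta$, an $s$-sparse unit vector $\hw$ with $\|\hw-\ws\|\le\varrho$. Its label complexity is~\eqref{eq:known} with $\varrho$ in place of $\epsilon$. Its running time is polynomial in $d$, $1/\varrho$ and the label complexity.
\end{fact}

Their output need not be sparse. Keeping its $s$ largest entries and normalizing increases the distance to $\ws$ by a factor of at most $4$.

\section{Lower bounds}

In this section $D_X=N(0,I_d)$ and $\delta=1/10$. The learner may know $D_X$, and its output need not be a halfspace.

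\begin{theorem}\label{thm:sq}
Let $\ell\ge1$ be an integer and let $s>12\ell$.
\begin{enumerate}
\item Let $\gamma\le\frac18$, $\epsilon<\gamma^2/8$ and $d\ge(s/\gamma)^8$. Let $D_0$ have $g(x)=\gamma\sign(x_1)$. Every noise-adaptive learner that is $(\ell,\tau)$-limited on $D_0$ has
\[
\tau^{-2}\ \ge\ \frac{c}{\ell^4\ln^2d}\,\min\Big\{\frac{s}{\gamma^4},\ \frac{s^2}{\gamma^2}\Big\}.
\]
This holds even if the learner only has to be correct under Massart noise with $1-2\eta\ge\gamma^2$.
\item Let $\alpha\in(0,1)$, $\epsilon\le c/\sqrt{\ln s}$ and $d\ge(2s)^8$. There is an admissible $D_0$ that has both $(\frac1{25},\alpha)$-geometric and $(25^{1/\kappa},\alpha)$-Tsybakov noise, such that every noise-adaptive learner that is $(\ell,\tau)$-limited on $D_0$ has
\[
\tau^{-2}\ \ge\ \frac{c_\alpha}{\ell^4\ln^2d}\cdot
\begin{cases}\min\{s\,\epsilon^{-2p},\ s^2\},&\alpha>\frac12,\\ s^2,&\alpha\le\frac12,\end{cases}
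\]
where $c_\alpha>0$ depends only on $\alpha$.
\end{enumerate}
\end{theorem}

To go beyond statistical queries we assume that sparse phase retrieval is hard. The following testing problem is equivalent to the symmetric mixed regression problem for which Arpino and Venkataramanan~\cite{AV23} prove a low-degree lower bound at $\tilde o(k^2)$ samples.

\begin{hypothesis}[Sparse phase retrieval]\label{hyp:spr}
For every constant $a>0$, no $\poly(k)$-time test distinguishes the following cases, with both errors at most $1/3$ for all large $k$, from $k^{2-a}$ independent samples $(x,Y)$ with $x\sim N(0,I_{k^3})$.
\begin{itemize}
\item \emph{Planted:} $Y=|\inner ux+Z/\sqrt k|$, where $u$ is an unknown vector with $k$ nonzero entries, each $\pm k^{-1/2}$, and $Z$ is independent of $x$.
\item \emph{Null:} $Y$ has the same marginal law but is independent of $x$.
\end{itemize}
\end{hypothesis}

\begin{theorem}\label{thm:cond}
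Assume Hypothesis~\ref{hyp:spr} and let $q<3$. No stream-based noise-adaptive learner with polynomial-time evaluable output has the following guarantee: on every admissible Gaussian distribution with $\eta$-Massart noise, with probability $9/10$, it halts within $\poly(\frac d{\epsilon\gamma})$ steps and $s\gamma^{-q}\polylog(\frac d{\epsilon\gamma})$ labels.
\end{theorem}

Theorem~\ref{thm:cond} is proved in Appendix~\ref{app:cond}. It rules out the exponent $2$ of~\eqref{eq:known}, although it does not reach the exponent $4$ of Theorem~\ref{thm:sq}.

\subsection{Hard instances and their properties}

Let $k=s-1$. For a set $S\subseteq\{2,\dots,d\}$ of size $k$, put $z_S=k^{-1/2}\sum_{i\in S}x_i$. Given $g_0:\RR\to[-1,1]$ and $G:\RR^2\to[-1,1]$, let $D_0$ have $g(x)=g_0(x_1)$, and let $D_S$ have $g(x)=G(x_1,z_S)$. The next lemma bounds what one query can see. Its logarithmic dependence on the mass is what allows us to handle active learners. The proof is in Appendix~\ref{app:decoy}.

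\begin{lemma}\label{lem:decoy}
Suppose that, for all $t,a\in\RR$,
\[
|\EE\,G(t,Z)-g_0(t)|\le\lambda_0,\qquad |\EE[Z\,G(t,Z)]|\le\lambda_1,\qquad \int_a^{a+1}|G(t,z)|\,dz\le\lambda_2\le1 .
\]
Let $k\ge12\ell$ and $d\ge(2k/\lambda_2)^8$, and fix a query of mass at least $d^{-\ell}$. For all but a $d^{-2\ell}$ fraction of the sets $S$, its exact answers under $D_0$ and $D_S$ differ by at most
\[
\tau_\star:=\lambda_0+C\ell^2\ln d\,\Big(\frac{\lambda_1}{\sqrt k}+\frac{\lambda_2}{k}\Big).
\]
\end{lemma}

We define both instances for $t>0$, and extend them by $g_0(-t)=-g_0(t)$ and $G(-t,-z)=-G(t,z)$. Any classifier has excess errors under $D_0$ and $D_S$ that add up to at least
\[
\mathrm{sep}:=\EE\big[\min\{|g_0|,|G|\}\,\ind\{g_0G<0\}\big],
\]
where $g_0$ and $G$ are evaluated at $x_1$ and $(x_1,z_S)$.

\paragraph{Massart noise.} Let $g_0(t)=\gamma$ and
\[
G(t,z)=\gamma^2\sign(t+z)+a(t)\,\ind\{0\le z\le8\gamma\},
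\]
where $a(t)$ is chosen so that $\EE\,G(t,Z)=\gamma$. Since $\PP(0\le Z\le8\gamma)\ge8\gamma\varphi(1)>1.93\gamma$, we have $0\le a(t)\le0.52$. Thus $|G|\le1$ and $G\sign(t+z)\ge\gamma^2$. So $D_S$ is admissible, with Bayes classifier $\sign(x_1+z_S)$, and it has Massart noise with $1-2\eta=\gamma^2$. The second term of $G$ has mean at most $\gamma$ and is supported on $[0,8\gamma]$. Also $\PP(x_1(x_1+z_S)<0)=\frac14$. Hence we may take
\begin{equation}\label{eq:mas}
\lambda_0=0,\qquad\lambda_1=9\gamma^2,\qquad\lambda_2=5\gamma,\qquad\text{and}\qquad \mathrm{sep}=\gamma^2/4>2\epsilon .
\end{equation}

\paragraph{Tsybakov noise.} Let $\theta=2500\epsilon$. For a small enough $c$ in Theorem~\ref{thm:sq}, we have $\theta\le\frac12$ and $e^{-1/(2\theta^2)}\le1/s$. Put $u=t/\theta$ and $a=\varphi(2)/(\varphi(0)-\varphi(1))\approx0.344$, and define
\[
\bar G(t,z)=\begin{cases}
\ind\{-u\le z\le\max(u,t^\kappa)\},&0<t\le\theta,\\
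a\,\ind\{-1\le z\le0\}-\ind\{z<-2\},&\theta<t\le2\theta,\\
\ind\{|z|\le u\},&2\theta<t\le1,\\
\sign(z+u),&t>1 .
\end{cases}
\]
Let $g_0(t)=\EE\,\bar G(t,Z)$ for $t\le1$ and $g_0(t)=1$ for $t>1$. Let $G=(1-\frac1s)\bar G+\frac1s\sign(z+u)$.

In every case $\bar G\cdot(z+u)\ge0$. So $D_S$ is admissible, with Bayes classifier $\sign(x_1+\theta z_S)$, and it has Massart noise with $1-2\eta=1/s$. In the first three cases $g_0(t)$ is at least $0.24t^\kappa$, $0.09$ and $0.95$, respectively. Hence $g_0(t)\ge\min\{1,0.08t^\kappa\}$, which is the geometric condition with $B=\frac1{25}$. The Tsybakov condition follows, because $\PP(|Z|\le b)\le b$ for all $b\ge0$.

Now consider $\EE[Z\bar G(t,Z)]$. It vanishes in the second case by the choice of $a$, and in the third by symmetry. In the fourth case, both it and $|\EE\bar G-1|$ are at most $e^{-1/(2\theta^2)}\le1/s$. In the first case it vanishes unless $t^\kappa>t/\theta$, and then it lies in $[0,t^{2\kappa}]$. The inequality $t^\kappa>t/\theta$ is impossible if $\kappa\ge1$, and it implies $t^{2\kappa}<\theta^p$ if $\kappa<1$. Finally, where $\theta<t\le2\theta$ and $z<-2$, we have $g_0\ge0.09$ and $G=-1$. So we may take
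\begin{equation}\label{eq:tsy}
\lambda_0=\frac3s,\qquad
\lambda_1=\frac2s+\begin{cases}\theta^p,&\alpha>\frac12,\\0,&\alpha\le\frac12,\end{cases}\qquad
\lambda_2=1,
\end{equation}
and $\mathrm{sep}\ge0.09\cdot2\theta\varphi(1)\,\PP(Z<-2)>2\epsilon$.

\begin{remark}[Two exponents suffice]
In the second instance $|G|\ge1/s$ everywhere, and $|G|=1$ outside a set of probability $3\theta$. So $D_S$ has $(6,\alpha')$-Tsybakov noise whenever $\alpha'\le\frac12$ and $\theta\le s^{-\alpha'/(1-\alpha')}$. For $s\le\poly(1/\epsilon)$, the lower bound therefore applies to learners that must handle just two fixed Tsybakov conditions.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:sq}}

Take either instance. Suppose that a noise-adaptive learner is $(\ell,\tau)$-limited on $D_0$ with $\tau\ge\tau_\star$. Draw $S$ uniformly, and run the learner twice with the same random bits. The first run receives exact answers for $D_0$. The second run, on $D_S$, receives the exact answer for $D_0$ whenever that answer is valid, and the exact answer for $D_S$ otherwise.

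The queries of the first run do not depend on $S$. By Lemma~\ref{lem:decoy} and a union bound, the two runs coincide with probability at least $0.9-d^{-\ell}$. Each run returns a classifier of excess error at most $\epsilon$ with probability at least $0.9$. So, with positive probability, one classifier has excess error at most $\epsilon$ under both $D_0$ and $D_S$. This contradicts $\mathrm{sep}>2\epsilon$. Hence $\tau<\tau_\star$, and substituting~\eqref{eq:mas} or~\eqref{eq:tsy} gives the theorem. \qed

\section{Algorithm}

Algorithm~\ref{alg:main} generates candidates under guessed noise parameters, and stops when a candidate passes its tests. The tests are sound for every admissible distribution. The noise condition only determines how soon a candidate passes.

\begin{algorithm}[t]
\caption{Noise-adaptive learner}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $r=c\epsilon/\ln^2(2/\epsilon)$.
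\FOR{$j=1,2,\dots$}
\STATE Set $T=2^j$, $J=j+\lceil\log_2(1/r)\rceil$ and $\delta_j=\delta2^{-j}/(CJ^3)$.
\FOR{each noise condition, each guess of $\gamma$, $1/A$ or $B$ in $\{2^{-1},\dots,2^{-J}\}$, each guess of $\alpha$ in $\{\frac1J,\dots,\frac{J-1}J\}$, and each $\varrho\in\{2^{-1},\dots,2^{-4J}\}$}
\STATE Run the learner of Fact~\ref{fact:zl} with confidence $\delta_j$. Abandon it after $T$ labels or $(dT/r)^C$ steps.
\STATE If it returns $\hw$, run \Linear, \Quadratic\ and \Orient\ on $(\hw,r,T,\delta_j)$.
\STATE \textbf{Return} $\hw$ if \Orient\ and at least one of the other two tests accept.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

A test receives an $s$-sparse unit vector $\hw$, a radius $r\le c$, a label budget $T$ and a confidence $\delta$. Let $\Lambda=C_0\ln\frac{dT}{r\delta}$ for a large constant $C_0$, and let $\Delta=\min\{\|\ws-\hw\|,\|\ws+\hw\|\}$. The guarantees depend on the noise through the quantile function
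\[
Q(a)=\inf\{a':\PP(|g(x)|\le a')>a\},\qquad\text{which satisfies}\qquad \PP(|g(x)|<Q(a))\le a .
\]
Below, $c_1,c_2$ are small constants and $C_1$ is a large one, all fixed before $C_0$. The first two tests define an error level $\nu$, and reject at once if $\nu>1$.

The test \Orient\ labels $T$ examples from $D$. It accepts if the average of $y\,h_{\hw}(x)$ exceeds $\sqrt{\Lambda/T}$.

\subsection{Procedure \Linear\ and its guarantees}

Set $\nu=\Lambda^4\sqrt{s/T}$ and $b=r\sqrt\nu$, and let
$\mathcal K=\{u:\|u\|_2\le r,\ \|u\|_1\le r\sqrt{2s}\}$.
In round $t=1,\dots,T$, online mirror descent selects $u_t\in\mathcal K$. Put $w_t=\hw+u_t$, draw $x_t$ conditioned on $|\inner{w_t}{x}|\le b$, and request its label $y_t$. The gain of a decision $u$ is $y_t\inner u{x_t}$. Let
\[
m=\frac1T\sum_t y_tx_t,\qquad \Gamma=\frac1T\sum_t y_t\inner{w_t}{x_t}.
\]
The test accepts if $\Gamma\ge C_1r\nu$ and $\inner m{\hw}\ge-2\Gamma$.

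The updates are those of~\cite{ZL21}. The new point is that the accumulated gain $\Gamma$ is itself a certificate.

\begin{lemma}\label{lem:linear}
Let $D$ be admissible. With probability $1-\delta$, \Linear
\begin{enumerate}
\item rejects if $\Delta\ge4r$;
\item accepts if $\|\hw-\ws\|\le r/2$ and $Q(c_1r\sqrt\nu)\ge\Lambda^3\sqrt\nu$.
\end{enumerate}
\end{lemma}

\subsection{Procedure \Quadratic\ and its guarantees}

Set $\bar s=\min\{s^2,d\}$, $\nu=\Lambda^4\sqrt{\bar s/T}$ and $b=r/\Lambda^3$. Write $h=h_{\hw}$ and $x_0=\inner{\hw}x/r$. Let $\mathcal V=\{v\perp\hw:\|v\|_2\le1,\ \|v\|_1\le\sqrt{2s}\}$. Let $\mathcal P$ be the set of positive semidefinite matrices $P$ with trace $1$ and $P\hw=0$. If $s^2\le d$, we also require $\sum_{i,j}|P_{ij}|\le2s$. Consider the functions
\begin{equation}\label{eq:family}
f(x)=2\Lambda\inner vx-h(x)\,x^\top Px+\big[\,2\Lambda ax_0-h(x)a'x_0^2-2h(x)x_0\inner{v'}x\,\big]
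\end{equation}
with $v,v'\in\mathcal V$, $P\in\mathcal P$ and $a,a'\in[-1,1]$. They are linear in these parameters.

In round $t$, an online algorithm selects such a function $f_t$. Draw a labeled example $(x_t,y_t)$ conditioned on the slab $\mathcal S=\{x:b\le|\inner{\hw}x|\le2b\}$, and put $I_t=\ind\{h(x_t)f_t(x_t)\le-c_2\}$. The gain of $f$ is $y_tI_tf(x_t)$. The test accepts if $\frac1T\sum_ty_tI_tf_t(x_t)<-2\nu$.

For comparison we also define an inefficient test, \Exhaustive. It takes $T$ labeled examples from the same slab and uses $\nu=\Lambda^4\sqrt{s/T}$. It accepts if every $s$-sparse unit vector $w$ with $\sin\angle(w,\hw)\ge r$ satisfies
\[
\frac1T\sum_ty_th(x_t)\,\ind\{h_w(x_t)\ne h(x_t)\}>\nu .
\]

\begin{lemma}\label{lem:quadratic}
Let $D$ be admissible. With probability $1-\delta$, each of \Quadratic\ and \Exhaustive
\begin{enumerate}
\item rejects if $\Delta\ge4r$;
\item accepts if $\|\hw-\ws\|\le r/(2\Lambda^4)$ and $Q(c_1r/\Lambda^3)\ge\Lambda^2\nu$, for its own value of $\nu$.
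\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:tests}.

\section{Performance guarantees}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:main} is noise-adaptive and stream-based. Let $\bar s=\min\{s^2,d\}$. On an admissible $D$, with probability $1-\delta$, the number of labels it uses is
\begin{enumerate}
\item $\tilde O(\min\{s/\gamma^4,\ \bar s/\gamma^2\})$ under Massart noise;
\item $\tilde O(\min\{s\,\epsilon^{-2p},\ s\,\epsilon^{-p}+\bar s\,\epsilon^{-2\kappa}\})$ under Tsybakov noise with $\alpha>\frac12$;
\item $\tilde O(\bar s\,\epsilon^{-2\kappa})$ under geometric Tsybakov noise, and also $\tilde O(s\,\epsilon^{-2p})$ if $\alpha>\frac12$.
\end{enumerate}
Its running time is polynomial in $d$, $1/\epsilon$ and this number. If \Exhaustive\ replaces \Quadratic, the same label bounds hold with $s$ in place of $\bar s$.
\end{theorem}

Since $2\kappa\le p$ for $\alpha>\frac12$, these bounds reduce to~\eqref{eq:known} when $s=d$, and for every $s$ when \Exhaustive\ is used.

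\begin{remark}[Statistical query implementations]
The comparison with Theorem~\ref{thm:sq} can be made within the SQ model. In Fact~\ref{fact:zl} and in our efficient tests, replace each labeled example by estimates of the expected statistics and of the coordinates of the expected gradient, clipped at logarithmic size. Up to logarithms, this perturbs each average regret bound by the tolerance times the $\ell_1$ diameter of the decision set. Under Massart noise with $s^2\le d$, tolerance $\tilde\Omega(\gamma/\sqrt s)$ then suffices when $\eta$ is known, and $\tilde\Omega(\max\{\gamma^2/\sqrt s,\gamma/s\})$ suffices when it is not.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:upper}}

Stage $j$ makes $O(J^3)$ calls, each on fresh examples. By a union bound, with probability $1-\delta$ all guarantees of Fact~\ref{fact:zl} and Lemmas~\ref{lem:linear} and~\ref{lem:quadratic} hold, and every average in \Orient\ is within $\sqrt{\Lambda/T}$ of its mean. We work on this event.

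\paragraph{Correctness.} A returned vector $\hw$ has $\Delta<4r$. By Lemma~\ref{lem:aux}(iii) and the choice of $r$, one of $h_{\hw}$ and $h_{-\hw}$ has excess error at most $\epsilon$. Since \Orient\ accepted, $h_{\hw}$ is the better of the two.

\paragraph{Halting.} Under Massart noise, $Q(a)\ge\gamma$. Under either Tsybakov condition, $Q(a)=\tilde\Omega(a^\kappa)$; the geometric case uses Lemma~\ref{lem:aux}(i). Take a grid value $\varrho$ within a factor $2$ below $\min\{r/(2\Lambda^4),\ c\,Q(\frac12)^2\}$. It is in the grid for all the values of $T$ considered below.

Each noise condition remains true when $\gamma$, $1/A$ or $B$ is lowered. It also remains true when $\alpha$ is lowered to some $\alpha'$ with corresponding exponent $\kappa'$, provided that in the geometric case $2B$ is replaced by $\min\{1,2B\}^{\kappa'/\kappa}$. So once $J$ is large enough, the grid contains a valid guess with $\alpha-\alpha'\le1/J$. As $\varrho\ge2^{-4J}$, this rounding changes the bounds of Fact~\ref{fact:zl} by a constant factor. Hence, once $T$ exceeds a bound of the form~\eqref{eq:known}, some candidate satisfies $\|\hw-\ws\|\le\varrho$.

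For this candidate, Lemma~\ref{lem:aux}(iii) gives
\[
\EE[y\,h_{\hw}(x)]\ge\EE|g|-2\PP(h_{\hw}\neq h_{\ws})\ge Q(\tfrac12)/4 ,
\]
so \Orient\ accepts once $T>64\Lambda/Q(\frac12)^2$. The condition of Lemma~\ref{lem:linear} holds once $\nu$ is below $\gamma^2$ (Massart) or $r^{p}$ (Tsybakov, $\kappa<1$) by a polylogarithmic factor. This happens at $T=\tilde O(s/\gamma^4)$ and $T=\tilde O(s\,\epsilon^{-2p})$, respectively. The condition of Lemma~\ref{lem:quadratic} holds once $\nu$ is below $\gamma$ or $r^\kappa$ by a polylogarithmic factor. This happens at $T=\tilde O(\bar s/\gamma^2)$ and $T=\tilde O(\bar s\,\epsilon^{-2\kappa})$, with $s$ in place of $\bar s$ for \Exhaustive.

Stage $j$ uses $O(J^3T)$ labels, and $T$ doubles at each stage, so the label bounds follow. All sampling regions in the tests have mass at least $\poly(r/T)$, and each online update solves a convex program of polynomial size. This gives the running time. \qed

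\section{Conclusions and open problems}

The label complexities of~\cite{ZL21} survive the removal of the noise parameters for dense halfspaces, and for learners with unlimited time. For efficient learners of sparse halfspaces they do not, and in the SQ model the loss under Massart noise is determined up to logarithmic factors.

Three questions remain. Can Theorem~\ref{thm:cond} be raised from exponent $3$ to $4$, and extended to pool-based learners? What is the exact cost under Tsybakov noise when $s<\epsilon^{-2p}$? Finally, our lower bounds allow one label per example. They do not cover membership queries or independent relabelings of one example, which would let the learner estimate $|g(x)|$ pointwise.

\appendix

\section{Proof of Lemma~\ref{lem:decoy}}\label{app:decoy}

Let $F(x)=\chi(x)\,(\phi(x,1)-\phi(x,-1))/(2\EE\chi)$. Then $\EE|F|\le1$ and $|F|\le d^\ell$. The difference between the two answers is
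\[
\mathrm{gap}(S)=\EE\big[F(x)\,(G(x_1,z_S)-g_0(x_1))\big].
\]
Put $\Lambda=\ell\ln d\ge2$. If $W\ge0$ satisfies $\PP(W>a)\le2e^{-a}$ for all $a$, then
\begin{equation}\label{eq:tail}
\EE[|F|W]\le\Lambda+d^\ell\,\EE(W-\Lambda)_+\le2\Lambda,\qquad \EE[|F|\sqrt W]\le\sqrt{2\Lambda}.
\end{equation}
The second bound follows from the first by Cauchy--Schwarz.

\paragraph{Smoothing.} For $\rho\in[0,\frac12]$, let $\Psi_t(a,\rho)=\EE\,G(t,a+\sqrt{1-\rho}\,Z)$. The derivatives $\partial_a^2\Psi_t$ and $\partial_\rho\Psi_t$ are integrals of $G(t,\cdot)$ against derivatives of a Gaussian density. For each of these kernels, the suprema of its absolute value over the intervals $[i,i+1]$, $i\in\mathbb Z$, have a sum bounded by a universal constant. So both derivatives are at most $C\lambda_2$ in absolute value. Also $\partial_a\Psi_t(0,0)=\EE[Z\,G(t,Z)]$. Taylor's theorem gives
\begin{equation}\label{eq:smooth}
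|\Psi_t(a,\rho)-g_0(t)|\le\lambda_0+\lambda_1|a|+C\lambda_2(a^2+\rho).
\end{equation}

\paragraph{Averaging over a sunflower.} Let $n=\lceil(k/\lambda_2)^2\rceil$. Suppose that $S_1,\dots,S_n$ all contain a set $I$ with $|I|\le6\ell$, and that the sets $S_i\setminus I$ are disjoint. Put $\rho=|I|/k\le\frac12$. Then $z_{S_i}=\sqrt\rho\,\xi+\sqrt{1-\rho}\,\xi_i$, where $x_1,\xi,\xi_1,\dots,\xi_n$ are independent standard normals. By Hoeffding's inequality, conditionally on $(x_1,\xi)$, the variable
\[
W=\frac n2\Big(\frac1n\sum_iG(x_1,z_{S_i})-\Psi_{x_1}(\sqrt\rho\,\xi,\rho)\Big)^2
\]
satisfies the hypothesis of~\eqref{eq:tail}. So does $\xi^2/2$. Combining this with~\eqref{eq:smooth},
\begin{equation}\label{eq:sun}
\Big|\frac1n\sum_i\mathrm{gap}(S_i)\Big|\le\sqrt{4\Lambda/n}+\lambda_0+\lambda_1\sqrt{4\rho\Lambda}+C\lambda_2\rho(4\Lambda+1)\le\tau_\star .
\end{equation}

\paragraph{Counting.} We use the branching argument behind the sunflower lemma~\cite{ER60}. Let $\mathcal F=\{S:\mathrm{gap}(S)>\tau_\star\}$, and fix a set $I$ with $|I|\le6\ell$. Take a maximal collection of members $S\supseteq I$ of $\mathcal F$ for which the sets $S\setminus I$ are disjoint. By~\eqref{eq:sun} it has fewer than $n$ members. The union of these sets $S\setminus I$ has at most $kn$ elements, and by maximality it meets every member of $\mathcal F$ that contains $I$.

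Start from $I=\emptyset$ and add one element at a time. This yields at most $(kn)^{6\ell}$ sets of size $6\ell$ such that every member of $\mathcal F$ contains one of them. The fraction of all sets $S$ that lie in $\mathcal F$ is therefore at most
\[
\Big(kn\cdot\frac k{d-1}\Big)^{6\ell}\le\Big(\frac{4k^4}{\lambda_2^2d}\Big)^{6\ell}\le d^{-3\ell}.
\]
The same bound holds for $\{S:\mathrm{gap}(S)<-\tau_\star\}$, and $2d^{-3\ell}\le d^{-2\ell}$. \qed

\section{Proof of Theorem~\ref{thm:cond}}\label{app:cond}

Suppose that such a learner exists. We may assume $2\le q<3$. Let $k\to\infty$ and set
\[
s=k,\quad d'=k^3-1,\quad K=k^8,\quad d=1+Kd',\quad\sigma=k^{-1/4},\quad m=\sigma\ln k,\quad\gamma=\frac\sigma8,\quad\rho^2=\frac{k-1}{k+1}.
\]
Put $\lambda=k^{-3}$ and $\epsilon=\lambda/10$. At noise level $\gamma$, the learner is then allowed $n=k^{1+q/4+o(1)}\le k^2$ labels and $\poly(k)$ steps.

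Let $\varphi_{m,\sigma}$ be the density of $N(m,\sigma^2)$. We define a channel from $z\in\RR$ to a symbol $\omega\in\{-1,0,1\}$. Draw $W\sim N(\rho z,1-\rho^2)$, and then draw $\omega$ with
\[
\PP(\omega=\pm1\mid W)=\gamma\,\varphi_{\pm m,\sigma}(W)/\varphi(W).
\]
Each of these probabilities is at most $(\gamma/\sigma)e^{m^2/(2-2\sigma^2)}\le\frac14$, so the channel is well defined.

For a $(k-1)$-sparse unit vector $v$, let $P_v$ be the law of $(x',\omega)$, where $x'\sim N(0,I_{d'})$ and $z=\inner v{x'}$. Let $P_0$ be the product of its marginals. Under $P_v$ we have $\PP(\omega=\pm1)=\gamma$ and
\begin{equation}\label{eq:post}
x'\mid\{\omega=\pm1\}\sim N(\pm\rho m\,v,\Sigma),\qquad\Sigma=I-(1-\sigma_1^2)vv^\top,
\end{equation}
where $\sigma_1^2=\rho^2\sigma^2+1-\rho^2\in[\sigma^2,2\sigma^2]$. We convert the learner into an active test, then into a passive test, and then into a test for phase retrieval.

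\subsection{An active test}

The test sees a stream of standard Gaussian vectors with $K$ blocks $x^{(1)},\dots,x^{(K)}\in\RR^{d'}$, and may request their symbols. Under the null, each symbol is independent of its vector. Under the alternative $(j,v)$, it is the output of the channel on $z=\inner v{x^{(j)}}$.

The test adds a Gaussian coordinate $x_1$ to each vector and runs the learner. It answers a label request with $\sign(x_1)$ if $\omega=\sign(x_1)$, and with a random sign otherwise. It says ``null'' if the learner halts within the limits above and its output disagrees with $\sign(x_1)$ on at most a tenth of $k$ fresh Gaussian points.

Under the null, $g(x)=\gamma\sign(x_1)$. With probability at least $0.8$, the learner halts within its limits and its output disagrees with $\sign(x_1)$ with probability at most $\epsilon/\gamma=o(1)$. So the test says ``null'' with probability at least $0.8-o(1)$.

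Under an alternative, $g(x)=\sign(x_1)\,\PP(\omega=\sign(x_1)\mid z)$. Compare this with
\[
g'(x)=(1-\lambda)\,g(x)\,\ind\{x_1z\ge0\}+\lambda\sign(x_1+z).
\]
The function $g'$ defines an admissible distribution with Massart noise $1-2\eta=\lambda$. By~\eqref{eq:post}, $\EE[|g|\ind\{x_1z<0\}]\le e^{-(\ln k)^2/8}$. The stream has $\poly(k)$ examples, and $n\lambda=o(1)$. So the runs under $g$ and $g'$ can be coupled to agree with probability $1-o(1)$.

Under $g'$, with probability $0.9$, the learner's output disagrees with $\sign(x_1+z)$ with probability at most $\epsilon/\lambda=0.1$. It then disagrees with $\sign(x_1)$ with probability at least $0.15$. So the test says ``null'' with probability at most $0.1+o(1)$.

\subsection{A passive test}

We now distinguish $P_0$ from every $P_v$ using $n$ independent samples, with the same error bounds up to $o(1)$. The idea is to hide the samples in a random block, as in direct-sum arguments in communication complexity~\cite{JRS03}.

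After adding dummy requests, we may assume that the active test has exactly $n$ rounds. Each round draws at most $M=\poly(k)$ vectors and ends with a request. Fix the state $\xi$ of the test at the start of a round. The requested vector has density at most $M$ with respect to the standard Gaussian, so its KL divergence from the Gaussian is at most $\ln M$. Let $f_{\xi,j}$ be the density of its $j$-th block with respect to $N(0,I_{d'})$, and let $\Delta_{\xi,j}=\EE|f_{\xi,j}(x')-1|$. Superadditivity of KL divergence from a product measure and Pinsker's inequality give
\begin{equation}\label{eq:blocks}
\sum_{j=1}^K\Delta_{\xi,j}^2\le2\ln M .
\end{equation}

A \emph{trial at $x'$} picks $i\in\{1,\dots,M\}$ uniformly, and simulates the round from $\xi$ with block $j$ of the $i$-th vector replaced by $x'$. It succeeds if the $i$-th vector is the one requested. The success probability is $f_{\xi,j}(x')/M$. Given success, the round has its true law conditioned on block $j$ of the requested vector being $x'$.

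Let $\iota=1/(n\ln n)$. The passive test picks $j$ uniformly and simulates each round as follows.
\begin{enumerate}
\item Estimate $\Delta_{\xi,j}$ to within $\iota$, with failure probability at most $\iota$. This takes $\poly(M/\iota)$ trials at fresh Gaussian points. If the estimate exceeds $2\iota$, raise an alarm and say ``planted''.
\item Take the next sample $(x',\omega)$. Repeat trials at $x'$ until one succeeds, and answer its request with $\omega$. If $M/\iota^2$ trials all fail, say ``planted''.
\end{enumerate}
If all rounds are completed, it returns the answer of the active test.

Compare this with an ideal experiment that has the same alarm but runs the true rounds, under the null or under the alternative $(j,v)$. If $\Delta_{\xi,j}>3\iota$, both raise the alarm except with probability $\iota$. Otherwise, the two laws of $x'$ are within $3\iota$ in total variation. In that case all the trials fail with probability at most $\PP(f_{\xi,j}(x')<\frac12)+e^{-1/(2\iota^2)}\le7\iota$. Given $x'$ and a successful trial, the rest of the round and the symbol have the same law in both experiments. So the two experiments differ by $O(n\iota)=o(1)$ in total variation.

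In the ideal experiment, the alarm can only lower the probability of ``null''. This settles the alternative. Under the null, the states of the active test are independent of $j$. By~\eqref{eq:blocks} and Markov's inequality, the alarm then has probability at most $n\iota+2n\ln M/(K\iota^2)=o(1)$.

\subsection{A test for phase retrieval}

Let $n'=n\lceil\ln^2k\rceil$ and $N=\lceil k^{2-(3-q)/8}\rceil$, so that $n'=o(N)$. We turn $2n'+N$ phase retrieval samples into $n'$ samples that are close to $P_v$ or $P_0$. The construction involves two guesses, each from a list of polynomial size.

First guess a coordinate $i_0$ in the support of $u$; one coordinate of the spike is singled out in a similar way in~\cite{BDT24}. The planted law is invariant under $u\mapsto-u$, so we may assume $u_{i_0}>0$. Write a sample as $(a,x',Y)$, where $a$ is coordinate $i_0$. Let $v$ be the normalized remainder of $u$, and put $z=\inner v{x'}$. Then $Y/\sqrt{1+1/k}=|W|$, where $W$ is standard normal with $\EE[Wz]=\rho$ and $\EE[Wa]=(k+1)^{-1/2}$. In particular, $(z,W)$ has the law used in the channel. We split the samples into three groups.

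\begin{enumerate}
\item Mark each of the first $n'$ samples with probability $\PP(\omega\neq0\mid W)$, which depends only on $|W|$. Output the unmarked samples with $\omega=0$. Give each sample in the marked set $I$ a uniformly random sign $\omega_i$. It remains to replace the marked vectors by independent draws from~\eqref{eq:post}.

\item Keep each of the next $n'$ samples with probability $\sigma\varphi_{0,\sigma}(W)/\varphi(W)\le1$. The kept vectors are independent draws from $N(0,\Sigma)$. Their expected number is $n'\sigma$, while $\EE|I|=n'\sigma/4$. Except with probability $e^{-\Omega(n'\sigma)}$, we have $|I|\le n'\sigma/2$ and at least $|I|$ vectors are kept. If this fails, the current guesses report ``null''. Otherwise, let $X$ have $|I|$ kept vectors as its rows.

\item For the last $N$ samples, put $b_i=a_i(W_i^2-1)$ and $\psi=\sum_ib_ix_i'/\|b\|$. The component of $\psi$ orthogonal to $v$ is standard Gaussian and independent of $H_0=\inner v\psi$. By Isserlis' formula, $\EE[b_iz_i]=2\rho/\sqrt{k+1}$. Also $\EE b_i^2=2+o(1)$ and $N/k\to\infty$. Chebyshev's inequality now shows that $\frac12\sqrt{N/k}\le H_0\le k$ with probability $1-o(1)$.
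\end{enumerate}

The second guess is a multiple $H$ of $\sigma$ in $[\frac12\sqrt{N/k},\,k+1]$ with $|H-H_0|\le\sigma$. Let $\mu=(\rho m/H)(\omega_i)_{i\in I}$. For every guess,
\[
\|\mu\|^2\le2n'\sigma m^2k/N=k^{-(3-q)/8+o(1)}=o(1).
\]
Replace the marked vectors by the rows of
\[
X'=(\mathrm{Id}-\mu\mu^\top)^{1/2}X+\mu\psi^\top .
\]

Consider the planted case with correct guesses, and condition on $I$, the signs and $H_0$. On $v^\perp$, the rows of $X'$ are independent standard Gaussians. Independently of these components, $X'v\sim N(H_0\mu,\sigma_1^2(\mathrm{Id}-\mu\mu^\top))$. The law required by~\eqref{eq:post} is $N(H\mu,\sigma_1^2\mathrm{Id})$. The two laws differ only along $\mu$, where the means differ by at most $\sigma_1\|\mu\|$ and the variances by a factor $1-\|\mu\|^2$. So the output is within $o(1)$ in total variation of $n'$ independent samples from $P_v$.

In the null case, for every guess, $X$ and $\psi$ are independent standard Gaussians that are independent of the symbols. So, apart from the exponentially unlikely failure in step~2, the output consists of $n'$ independent samples from $P_0$.

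For each pair of guesses, run the passive test on $\lceil\ln^2k\rceil$ disjoint groups of $n$ samples and take the majority. Say ``planted'' if any pair does. Under the null, each pair errs with probability $e^{-\Omega(\ln^2k)}$, and there are $\poly(k)$ pairs. In the planted case, the correct pair succeeds with probability $1-o(1)$. The test runs in polynomial time on at most $2N$ samples, which contradicts Hypothesis~\ref{hyp:spr}. \qed

\section{Guarantees of the tests}\label{app:tests}

In every round, the example is drawn from $D$ conditioned on a set of mass at least $cb$ that is determined by the past. Call $x$ \emph{typical} in round $t$ if $|\inner ex|\le\Lambda$ for every unit vector $e$ in a list of $O(d)$ vectors, also determined by the past. The list contains the coordinate vectors and the directions named in the proofs below. For large $C_0$, the tail bound shows that the atypical points have mass at most $c'b\delta/T$, where the constant $c'$ is as small as we wish. So all $T$ examples are typical with probability $1-\delta/2$, and we assume that they are.

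Let $\EE_t$ denote expectation given the past, with atypical examples counted as zero. If $|X_t|\le V$ on typical examples, Azuma's inequality gives, outside an event of probability $\delta/10$,
\begin{equation}\label{eq:azuma}
\Big|\frac1T\sum_tX_t-\frac1T\sum_t\EE_tX_t\Big|\le V\sqrt{\Lambda/T}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:linear}}

The list includes the directions of $u_t$ and of $\ws\pm\hw$. Since $\|w_t\|\in[\frac12,\frac32]$, each band has mass at least $cb$. By Lemma~\ref{lem:regret}(i),
\begin{equation}\label{eq:reg}
\inner m{\hw+u}\le\Gamma+r\nu\qquad\text{for all }u\in\mathcal K .
\end{equation}
Write $\ws=\pm\hw+\Delta e$, where $e$ is a $2s$-sparse unit vector. Then $re\in\mathcal K$. A typical point of the band satisfies
\begin{equation}\label{eq:range}
|\inner{\ws}x|\le b+r\Lambda+\Delta\Lambda .
\end{equation}

\paragraph{Item 1.} Suppose that $\Delta\ge4r$ and the test accepts. As $\Gamma\ge r\nu$, the acceptance conditions and~\eqref{eq:reg} give $|\inner m{\hw}|\le2\Gamma$ and $\inner m{re}\le4\Gamma$. Hence $\frac r\Delta\inner m{\ws}\le5\Gamma$. Define
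\[
l_t(x)=\frac r\Delta\inner{\ws}x-6\inner{w_t}x,\qquad\text{so that}\qquad\frac1T\sum_ty_tl_t(x_t)\le-\Gamma .
\]
On the band, $g(x)l_t(x)\ge-6b$ always, and $g(x)l_t(x)\ge0$ unless $|\inner{\ws}x|\le6b\Delta/r$.

The direction of $w_t$ is within $2r\le\Delta/2$ of $\hw$, so $\sin\angle(w_t,\ws)\ge\Delta/3$. By Lemma~\ref{lem:aux}(ii), the exceptional part of the band has mass at most $Cb^2/r$, and thus conditional probability at most $Cb/r$. Therefore $\EE_t[y_tl_t(x_t)]\ge-Cb^2/r=-Cr\nu$. By~\eqref{eq:range}, $|l_t|\le Cr\Lambda$ on typical points. Now~\eqref{eq:azuma} gives $\Gamma\le C'r\nu$ for a constant $C'$. This is a contradiction if $C_1>C'$.

\paragraph{Item 2.} We discard three sets: the points with $|\inner{\ws}x|\le b/\Lambda^2$, the points with $|g|<Q(c_1b)$, and the atypical points. The first has mass at most $Cb/\Lambda$ by Lemma~\ref{lem:aux}(i), and the second has mass at most $c_1b$. So each set covers at most a quarter of the band. Since $g(x)\inner{\ws}x\ge0$ everywhere,
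\[
\EE_t[y_t\inner{\ws}{x_t}]\ge\frac{Q(c_1b)\,b}{4\Lambda^2}\ge\frac{\Lambda r\nu}4 .
\]
By~\eqref{eq:azuma} and~\eqref{eq:range}, $\inner m{\ws}\ge(C_1+1)r\nu$ when $C_0$ is large. Taking $u=\ws-\hw$ in~\eqref{eq:reg} gives $\Gamma\ge C_1r\nu$. Taking $u=2(\ws-\hw)$, which also lies in $\mathcal K$, gives
$\inner m{\hw}\ge2\inner m{\ws}-\Gamma-r\nu\ge-2\Gamma$.
So the test accepts. \qed

\subsection{Proof of Lemma~\ref{lem:quadratic}}

Let $v_t,v_t',P_t$ be parameters of $f_t$. The list includes the directions of $v_t$ and $v_t'$, the eigenvectors of $P_t$, the direction of $\ws-\hw$, and the vector $v^\star$ defined below. The slab has mass between $cb$ and $Cb\Lambda$. On it, $|x_0|\le2/\Lambda^3$. So on typical points of the slab, $|f_t|\le C\Lambda^2$, and the bracket in~\eqref{eq:family} is at most $9/\Lambda^2$ in absolute value.

\paragraph{Regret.} We run a separate online algorithm for each of the five parameters, and the regrets add. Every coordinate of every gain vector is $O(\Lambda^2)$. By Lemma~\ref{lem:regret}(i), the parameters $v,v',a,a'$ contribute $O(\Lambda^{2}\sqrt{sT\Lambda})$. If $s^2\le d$, the same bound shows that $P$ contributes $O(s\Lambda^{2}\sqrt{T\Lambda})$.

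If $s^2>d$, we use Lemma~\ref{lem:regret}(ii) on the space $\hw^\perp$. The gain matrix is $M_t=\pm I_t\bar x_t\bar x_t^\top$, where $\bar x_t$ is the projection of $x_t$ onto $\hw^\perp$. Thus $\|M_t\|\le d\Lambda^2$ and $\inner{P_t}{M_t^2}\le d\Lambda^4$. The step size $1/(\Lambda^2\sqrt{dT})$ is allowed, because $\nu\le1$ implies $T\ge d$. It gives regret at most $\Lambda^2\sqrt{dT}(1+\ln d)$. In both cases, the total regret is at most $\nu T$.

\paragraph{Item 1 for \Quadratic.} If $\Delta\ge4r$, the angle $\theta=\angle(\hw,\ws)$ has $\sin\theta\ge r$. Then
\[
l(x):=\inner{\ws}x/\sin\theta=ax_0+\inner{v^\star}x ,
\]
where $|a|\le1$ and $v^\star\perp\hw$ is a $2s$-sparse unit vector. The function $f^\star=l\,(2\Lambda-h\,l)$ has the form~\eqref{eq:family}, with $v=v^\star$, $P=v^\star v^{\star\top}$, $a'=a^2$ and $v'=av^\star$. On typical points $|l|\le2\Lambda$, so $f^\star$ has the sign of $l$, and $gf^\star\ge0$. By~\eqref{eq:azuma}, the average gain of $f^\star$ is at least $-\nu$. The average gain of the online algorithm is then at least $-2\nu$, and the test rejects.

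\paragraph{Item 2 for \Quadratic.} A typical point of the slab has $|\inner{\ws-\hw}x|\le b/2$, so $g(x)h(x)=|g(x)|$ there. Hence $I_t\,gf_t\le-c_2I_t|g|$ on typical points.

It remains to show that $I_t=1$ often. The set $\{x\in\mathcal S:h(x)\inner{v_t}x\le0\}$ has mass at least $LRb$. Indeed, its projection onto a plane containing $\hw$ and $v_t$ includes two $b\times\frac R2$ rectangles inside the disk of radius $R$.

Let $\zeta=LR/(32U)$ and $c_2=\zeta^2/4$. Write $P_t=\sum_i\pi_ie_ie_i^\top$ with orthonormal $e_i\perp\hw$. Each set $\{x\in\mathcal S:|\inner{e_i}x|\le\zeta\}$ has mass at most $4U\zeta b$. If $x^\top P_tx\le\zeta^2/2$, then $|\inner{e_i}x|\le\zeta$ for indices $i$ of total weight at least $\frac12$. By Markov's inequality, such points of $\mathcal S$ have mass at most $8U\zeta b=LRb/4$.

Remove these points, the atypical points, and the points with $|g|<Q(c_1b)$. For $c_1\le LR/8$, a set of mass at least $LRb/4$ remains. On it, $hf_t\le-\zeta^2/2+9/\Lambda^2\le-c_2$. Therefore
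\[
\EE_t[y_tI_tf_t(x_t)]\le-c\,Q(c_1b)/\Lambda\le-c\Lambda\nu .
\]
By~\eqref{eq:azuma}, the test accepts when $C_0$ is large.

\paragraph{The test \Exhaustive.} The $s$-sparse halfspaces have VC dimension $O(s\ln d)$. So, with probability $1-\delta$, all the statistics in the test are within $\nu$ of their means. If $\Delta\ge4r$, then $\ws$ is among the vectors tested. Its statistic has nonpositive mean, so the test rejects.

Now assume the conditions of item 2. Decompose a tested vector $w$ as we decomposed $\ws$ above, with unit vector $v\perp\hw$. Its disagreement region with $h$ contains $\{x\in\mathcal S:h(x)\inner vx<-2/\Lambda^3\}$, which has mass at least $LRb/2$. We have $gh=|g|$ on the slab outside a set of mass $c'b/T$. So the mean of the statistic is at least $c\,Q(c_1b)/\Lambda-1/T>2\nu$, and the test accepts. \qed

\section{Auxiliary lemmas}

\begin{lemma}\label{lem:aux}
Let $D_X$ be well-behaved, let $u,v$ be unit vectors, and let $0<a\le c$ and $a'>0$. Then:
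\begin{enumerate}
\item[(i)] $ca\le\PP(|\inner ux|\le a)\le Ca\ln(1/a)$;
\item[(ii)] $\PP(|\inner ux|\le a,\ |\inner vx|\le a')\le4Uaa'/\sin\angle(u,v)$;
\item[(iii)] if $\|u-v\|\le a$, then $\PP(h_u(x)\neq h_v(x))\le Ca\ln^2(1/a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), project onto a plane containing $u$. The lower bound comes from a rectangle inside the disk of radius $R$. For the upper bound, the second coordinate exceeds $\beta\ln(e/a)$ in absolute value with probability at most $a$, and the remaining rectangle has area $4a\beta\ln(e/a)$. Item (ii) is $U$ times the area of a parallelogram. For (iii), a disagreement implies $|\inner ux|\le|\inner{u-v}x|$. The right side is at most $a\beta\ln(e/a)$ except with probability $a$, and we apply (i).
\end{proof}

\begin{lemma}[Standard regret bounds]\label{lem:regret}
Consider $T$ rounds of online linear optimization.
\begin{enumerate}
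\item[(i)] \emph{(\cite{SS12})} Suppose the convex decision set lies in the $\ell_1$ ball of radius $\varrho$ in $\RR^n$, and the gain vectors have $\ell_\infty$ norm at most $V$. Then online mirror descent has regret $O(\varrho V\sqrt{T\ln(2n)})$.
\item[(ii)] \emph{(\cite{AK16})} Suppose the decisions $P_t$ are positive semidefinite $n\times n$ matrices of trace $1$, and the symmetric gain matrices satisfy $\|M_t\|\le1/\vartheta$. Then matrix multiplicative weights with step size $\vartheta$ has regret at most $\vartheta^{-1}\ln n+\vartheta\sum_t\inner{P_t}{M_t^2}$.
\end{enumerate}
\end{lemma}

\end{document}
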